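# REPEATED DATA SPLITTING IN COMBINING REGRESSION QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile estimators can be combined by fitting $M$ candidates on $n_0$ of $n$ i.i.d. observations, weighting them exponentially by their check losses on the other $k=n-n_0$, and averaging over random splits. We ask what the repetition gains, for arbitrary candidates that stay in a band of half-width $A$. If each split leaves half of the held-out observations unused, two splits remove the need for tuning. For every tuning parameter of at least $1/A$, outright selection included, the expected risk exceeds that of the best candidate at size $n_0$ by at most a multiple of $\min\{A,A\sqrt{\log M/k},\log M/(\kappa k)\}$. Here $\kappa\ge0$ is an unknown lower bound on the conditional density in the band. If nothing is left unused, this fails for any number of splits, already for the median with normal errors. The remainder is minimax optimal among all estimators when $\kappa A$ is below a constant depending on the probability level and $k\ge\sqrt{\kappa An\log M}$. Thus, without a density assumption, no reuse of the training data improves its order, however large $n_0$ is.

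*Key words and phrases:* Aggregation of estimators, cross-validation, exponential weights, minimax lower bound, quantile regression.

## 1. Introduction

Methods that combine estimators usually split the data, and in practice the split is repeated many times. The accompanying theory typically concerns a single split. In this paper we study the effect of the repetition. We begin with the combining method and the related literature, and then state our questions.

### 1.1. A background on combining quantile estimators

For $0<\tau<1$, the conditional $\tau$-quantile $q_\tau(x)$ of $Y$ given $X=x$ minimizes the expected check loss $L_\tau(\xi)=(\tau-I_{\{\xi<0\}})\xi$. Shan and Yang (2009) proposed adaptive quantile regression by mixing (AQRM) for combining $M$ estimators of $q_\tau$. The candidates are fitted on $n_0$ observations. Each receives a weight proportional to $\exp(-\lambda\times\text{total check loss})$ on the remaining ones, and the weights are averaged over $B$ random splits.

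Their oracle inequalities concern a sequential version with one split. For a suitable $\lambda$, the remainder is of order $\sqrt{\log M/(n-n_0)}$, with no assumption on the form of the error density. The number $B$ plays no role in the theory, and the choice of $\lambda$ from data is left open.

When the risk is strongly convex, a faster rate is available. For fixed candidates and squared error it is $\log M/n$ (Tsybakov (2003)). It is attained by mirror averaging (Juditsky, Rigollet and Tsybakov (2008)), by the star algorithm (Audibert (2007)) and by $Q$-aggregation (Lecué and Rigollet (2014)). For the check loss, strong convexity comes from a lower bound on the conditional density, which is rarely known. Berrisch and Ziel (2023) nearly attain the fast rate with the sequential weights of Wintenberger (2017).

### 1.2. Tuning and repeated splitting

Exponential weights from a single split are sensitive to $\lambda$. Høgsgaard, Rebeschini and Wegel (2026) showed that they attain the fast rate in expectation for bounded, Lipschitz, strongly convex losses when $\lambda$ is a small enough constant. They can miss it when $\lambda$ is large (Lecué and Mendelson (2013)), and every rule that selects one candidate can miss it as well (Juditsky, Rigollet and Tsybakov (2008)).

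Averaging over splits appears in Yang (2001) and Rigollet and Tsybakov (2007). With $\lambda=\infty$ it is the aggregated hold-out of Maillard, Arlot and Lerasle (2021). The general risk bounds that we know of use Jensen's inequality to return to one split, so they show only that averaging does no harm.

Gains have been proved in other settings. Examples are the variance of cross-validation (Blum, Kalai and Langford (1999)), the smoothing of hard thresholds by subsampling (Bühlmann and Yu (2002)), and bagging in noiseless classification (Larsen (2023)).

Less is known about the limits of repeated splitting. The classical lower bounds for aggregation use candidates that do not depend on the data. All $n$ observations can then be used for evaluation, so such bounds cannot exceed the order $\sqrt{\log M/n}$. Luo and Barber (2024) allow trained candidates, but they bound the power of black-box tests rather than the risk of a combined estimator.

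### 1.3. Problem of interest

Write $k=n-n_0$. There are two natural hopes for repeated splitting.

The first is that averaging protects against too large a $\lambda$. We show that this is false for AQRM as proposed (Theorem 2). It becomes true, with as few as two splits, if each split leaves part of the held-out data unused and the fitted functions are averaged (Theorem 1).

The second hope arises because every observation is eventually used for evaluation. One might expect that $k$ in the remainder can be replaced by something closer to $n$. Then $n_0$ could be taken close to $n$ at little cost, which would approach the comparison at full sample size that Shan and Yang describe as the ideal. We show that, without a density assumption, no estimator achieves such an improvement at any splitting ratio (Theorem 3).

Section 2 presents the modified algorithm, its oracle inequality and the counterexample for the original algorithm. Section 3 gives the lower bound, and Section 4 contains concluding remarks. All proofs are in the Appendix.

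## 2. Mixing over Incomplete Splits

We observe $(X_i,Y_i)$, $i=1,\ldots,n$, and fix $\tau$. There are $M\ge2$ candidate procedures. They are arbitrary measurable maps from samples to functions of $x$, and $\hat q_{j,n_0}$ denotes the $j$th one fitted on $n_0$ observations.

### 2.1. Weighting on part of the held-out data

Let $0\le n_0<n$, $1\le n_1\le k$ and $0<\lambda\le\infty$. Carry out Steps 1–3 independently for $b=1,\ldots,B$.

1. Permute the data at random. Use the first $n_0$ observations for training and the next $n_1$, with index set $V_b$, for evaluation. Leave the last $k-n_1$ unused.
2. Fit the candidates on the training part, obtaining $\hat q^{(b)}_1,\ldots,\hat q^{(b)}_M$.
3. Compute weights that sum to one and satisfy
$$W^{(b)}_j\propto\exp\Big\{-\lambda\sum_{i\in V_b}L_\tau\big(Y_i-\hat q_j^{(b)}(X_i)\big)\Big\}.$$
For $\lambda=\infty$, divide the weight equally among the candidates with the smallest loss.
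4. The combined estimator is
$$\hat q(x)=\frac1B\sum_{b=1}^B\sum_{j=1}^MW_j^{(b)}\hat q_j^{(b)}(x).\tag{2.1}$$

**Remark.** AQRM takes $n_1=k$ and applies the averaged weights to the candidates refitted on all the data:
$$\hat q^{\,\mathrm{refit}}(x)=\sum_{j=1}^M\Big(\frac1B\sum_{b=1}^BW_j^{(b)}\Big)\hat q_{j,n}(x).\tag{2.2}$$
We use (2.1) because the fits of an arbitrary procedure at sizes $n_0$ and $n$ need not be related. The two forms agree when the candidates do not depend on the data.

### 2.2. An oracle inequality

**Condition 0.** The observations are i.i.d. copies of $(X,Y)$.

**Condition 1.** There are a function $q_0$ and a constant $A>0$ such that every fitted candidate takes its value at $x$ in the band $[q_0(x)-A,\,q_0(x)+A]$.

**Condition 2.** There is a constant $\kappa\ge0$ such that $P(s<Y\le t\mid X=x)\ge\kappa(t-s)$ for all $x$ and all $s<t$ in the band at $x$.

With $q_0=q_\tau$, Condition 1 is the boundedness condition of Shan and Yang. Condition 2 is empty when $\kappa=0$, and it always implies $2A\kappa\le1$. The algorithm uses neither $q_0$ nor $\kappa$.

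We measure performance on a new observation by
$$R(f)=E\{L_\tau(Y-f(X))-L_\tau(Y-q_0(X))\}.$$
The subtracted term cancels in all comparisons and makes moment conditions on $Y$ unnecessary. Fractions with denominator zero are read as $+\infty$.

**Theorem 1.** *Under Conditions 0–2, for every $B\ge2$ and $0<\lambda\le\infty$, the estimator (2.1) satisfies*
$$ER(\hat q)\le E\min_jR(\hat q_{j,n_0})+\frac{\log M}{\lambda n_1}+\min\left\{3A\sqrt{\frac{\log M}{n_1}},\ \frac{4\log M}{\kappa\,n_1(1-n_1/k)}\right\}.\tag{2.3}$$
*In particular, if $k\ge2$, $n_1=\lfloor k/2\rfloor$ and $\lambda\ge1/A$, then for an absolute constant $C$,*
$$ER(\hat q)\le \min_jER(\hat q_{j,n_0})+C\min\left\{A,\ A\sqrt{\frac{\log M}{k}},\ \frac{\log M}{\kappa k}\right\}.\tag{2.4}$$

**Remarks.**

1. The choice $\lambda=\infty$ requires no knowledge of $A$ or $\kappa$, and can be used at every $\tau$. Thus aggregated hold-out with incomplete splits has leading constant one, and has the fast remainder when $\kappa>0$.
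2. If the candidates do not depend on the data, the training part of an AQRM split is itself unused. Theorem 1 with $n_0=0$ then applies to AQRM as proposed.
3. The proof uses only that the loss is 1-Lipschitz and the risk is strongly convex. Suppose that $Y$ and $M$ fixed candidates are bounded by one, and apply it to $(y-t)^2/4$ with $A=1$ and $\kappa=1/2$. For even $n$, the average of two least squares selections, made on independently drawn half-samples, has expected squared error risk within $128\log M/n$ of the best candidate. This is the optimal aggregation rate, although neither selection attains it in general. We have not found this fact in the literature.

The theorem rests on a balance between two effects. Choosing a candidate on the evaluation set is costly only to the extent that the chosen function is variable. If it is variable, different splits give different functions, and strong convexity rewards their average. The use of this reward goes back to Audibert (2007) and Lecué and Mendelson (2009), whose procedures search for it by minimizing over combinations. Here it comes from resampling.

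### 2.3. Complete splits

When $n_1=k$, the fast term in (2.3) is infinite. The next result shows that the fast rate is indeed lost.

**Theorem 2.** *Let $\tau=1/2$, let $n$ be even, and take $n_0=n_1=n/2$. Suppose that there is no predictor and $Y\sim N(n^{-1/2},1)$. There are two candidate procedures and positive constants $A,\kappa,\lambda_1$, none depending on $n$, such that Conditions 0–2 hold and, for all large $n$,*
$$ER(\hat q)\ge\min_jER(\hat q_{j,n_0})+\frac1{20\sqrt n}\qquad\text{for all }B\ge1\text{ and }\lambda_1\le\lambda\le\infty .$$
*The same holds with (2.2) in place of $\hat q$, and with $\hat q_{j,n}$ in place of $\hat q_{j,n_0}$.*

In this example the fitted candidates carry their training scores into the evaluation. Every split therefore reaches almost the same decision, and there is little to average. The candidates are stable: changing one observation moves them by $O(1/n)$. By Theorem 1, ignoring half of each evaluation set reduces the remainder of (2.1) in the same example to $O(1/n)$ when $B\ge2$.

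## 3. A Lower Bound for Trained Candidates

We now allow any estimator based on all $n$ observations. It may know the candidate procedures completely, refit them on any subsets, and predict outside their convex hull.

**Theorem 3.** *Let $M\ge2$, $0\le n_0<n$, $A>0$ and $0\le2A\kappa\le\min(\tau,1-\tau)$. Put*
$$K=k+\sqrt{\kappa An\log M}.$$
*There are $M$ candidate procedures and a family $\mathcal P$ of distributions with $|Y|\le2A$, satisfying Conditions 0–2 with $q_0=0$, such that every possibly randomized estimator $\tilde q$ based on $n$ observations has*
$$\sup_{P\in\mathcal P}\Big\{ER(\tilde q)-\min_jER(\hat q_{j,n_0})\Big\}\ge c_\tau\min\left\{A,\ A\sqrt{\frac{\log M}{K}},\ \frac{\log M}{\kappa K}\right\},$$
*where $c_\tau>0$ depends only on $\tau$. Hence, for these $\kappa$, the remainder in (2.4) has the minimax optimal order whenever $k\ge\sqrt{\kappa An\log M}$.*

**Remarks.**

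1. For $\kappa=0$ there is no restriction on the splitting ratio. The optimal remainder is of order $A\min\{1,\sqrt{\log M/k}\}$, even if $n_0$ tends to infinity while $k$ and $M$ stay fixed.
2. The order in inequality (2.1) of Shan and Yang (2009) is likewise optimal for every $n_0$ when $\log M\le k$. To see this, let the candidates ignore all observations after the first $n_0$, and regard the sequential estimator at a uniformly chosen time as a randomized estimator.
3. For $\kappa=0$, our distributions belong to their location-scale model with scale zero. Normal errors with a sufficiently small scale, depending on $n$ and $M$, can also be used; see the end of the proof. In particular, the optimal remainder does not shrink with the noise level. The factor $C_2+C_1^2$ in the first display of their Theorem 1 therefore needs an added term for the spread of the candidates.

The construction attaches the evidence about the best candidate to sets of $d+1$ observations, where $d$ is about $n/(4k)$. A candidate predicts at a new point from the $\binom{n_0}{d}$ sets formed by that point and the training data. The entire sample contains $\binom n{d+1}$ sets, which is only of order $k$ times as many. However it is used, the sample is then worth about $k$ evaluation points.

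The evidence has the form of a spiked tensor (Montanari and Richard (2014)). It is distributed among the observations by secret sharing (Ito, Saito and Nishizeki (1987)), so that it cannot be read from other sets.

## 4. Concluding Remarks

With incomplete splits, repetition can replace the tuning of $\lambda$: the combined estimator adapts to an unknown lower bound on the conditional density. Complete splits do not have this property. In the range covered by Theorem 3, neither scheme, nor any other use of the data, improves on the order determined by the number of held-out observations.

Our bounds are in expectation, and they are worst-case statements. The candidates in Theorem 3 are artificial, and for particular procedures repeated splitting may gain much more. When $\kappa>0$ and $k$ is of smaller order than $\sqrt{\kappa An\log M}$, our upper and lower bounds need not match, and we make no claim of optimality there.

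## Appendix

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density.

### A.1. Proof of Theorem 1

Write $\|f\|^2=Ef(X)^2$. The conditional risk of predicting $t$ at $x$ has right derivative $P(Y\le t\mid X=x)-\tau$. By Condition 2 it remains convex on the band after $\kappa t^2/2$ is subtracted. Hence, for $f$ and $g$ in the band,
$$R\Big(\frac{f+g}2\Big)\le\frac{R(f)+R(g)}2-\frac\kappa8\|f-g\|^2 .$$

Given the data and the splits, draw indices $J_b$ independently with probabilities $W_j^{(b)}$, and put $g_b=\hat q^{(b)}_{J_b}$. Then $\hat q$ is the conditional mean of the average of $(g_b+g_{b'})/2$ over pairs $b<b'$. By convexity and symmetry,
$$ER(\hat q)\le ER(g_1)-\frac\kappa8E\|g_1-g_2\|^2.\tag{A.1}$$

Let $\mathcal T$ be the $\sigma$-field generated by the training indices and training observations of the first split. Put
$$f_j=\hat q^{(1)}_j,\qquad \bar f=E(g_1\mid\mathcal T),\qquad v_j=\|f_j-\bar f\|^2,\qquad v=Ev_{J_1}.$$
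Since $g_1(x)$ lies in an interval of length $2A$, we have $v\le A^2$.

*The cost of one split.* Condition on $\mathcal T$. Let $\ell_j=L_\tau(Y-f_j(X))-L_\tau(Y-\bar f(X))$. Its mean is $\mu_j=R(f_j)-R(\bar f)$, and we write $\hat\mu_j$ for its average over $V_1$. We have $|\ell_j|\le2A$ and $E\ell_j^2\le v_j$.

For $0<\eta\le1/(2A)$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives $Ee^{-\eta\ell_j}\le\exp(-\eta\mu_j+\eta^2v_j)$. Thus $E\exp\{\eta n_1(\mu_j-\hat\mu_j-\eta v_j)\}\le1$ for each $j$. Summing over $j$ and applying Jensen's inequality,
$$E\max_j(\mu_j-\hat\mu_j-\eta v_j)\le\frac{\log M}{\eta n_1}.$$

The weights minimize $\sum_jw_j\hat\mu_j+(\lambda n_1)^{-1}\sum_jw_j\log w_j$ over probability vectors. Therefore
$$E\hat\mu_{J_1}\le E\min_j\hat\mu_j+\frac{\log M}{\lambda n_1}\le\min_j\mu_j+\frac{\log M}{\lambda n_1}.$$
Adding the last two displays and removing the conditioning, we get
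$$ER(g_1)\le E\min_jR(f_j)+\frac{\log M}{\lambda n_1}+\frac{\log M}{\eta n_1}+\eta v.\tag{A.2}$$

*The gain from two splits.* Let $Z$ denote all the data. Given $Z$, the functions $g_1$ and $g_2$ are i.i.d. At each fixed $x$,
$$\begin{aligned}\tfrac12E(g_1-g_2)^2&=E\,\mathrm{Var}(g_1\mid Z)\ \ge\ E\,\mathrm{Var}(g_1\mid Z,\mathcal T)\\&=E\,\mathrm{Var}(g_1\mid\mathcal T)-E\,\mathrm{Var}\{E(g_1\mid Z,\mathcal T)\mid\mathcal T\}.\end{aligned}$$

Given $\mathcal T$, the variable $E(g_1\mid Z,\mathcal T)$ is a $U$-statistic of order $n_1$ in the $k$ held-out observations, with kernel $\sum_jW_j^{(1)}f_j(x)$. The variance of such a statistic is at most $n_1/k$ times that of its kernel (Hoeffding (1948)). The kernel is a conditional mean of $g_1(x)$, so its variance is at most $\mathrm{Var}(g_1\mid\mathcal T)$. Integrating over $x$,
$$E\|g_1-g_2\|^2\ge2(1-n_1/k)\,v.\tag{A.3}$$

By (A.1)–(A.3),
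$$ER(\hat q)-E\min_jR(f_j)\le\frac{\log M}{\lambda n_1}+\frac{\log M}{\eta n_1}+\Big\{\eta-\frac\kappa4\Big(1-\frac{n_1}k\Big)\Big\}v .$$

If $\kappa(1-n_1/k)>0$, take $\eta=\kappa(1-n_1/k)/4$, which is at most $1/(8A)$. This gives the second term in the minimum in (2.3). If $\log M\le n_1$, the choice $\eta=(2A)^{-1}\sqrt{\log M/n_1}$ gives the first. If $\log M>n_1$, the first follows because any two risks in the band differ by at most $2A$.

Finally, (2.4) follows from this bound $2A$ and (2.3), using $k/3\le n_1\le k/2$ and $1/\lambda\le A\le1/(2\kappa)$. $\square$

### A.2. Proof of Theorem 2

Let $a\ge4$ be a constant to be chosen. Put $\nu=n^{-1/2}$, $\beta=2\Phi(a)-1$ and $p_a=2\Phi(2-a)$. Let $\chi(y)$ be the truncation of $y$ to $[-a,a]$.

For a training set $T$, let $h_T$ be the truncation to $[-1,1]$ of $(\beta|T|)^{-1}\sum_{i\in T}\chi(Y_i)$. The two candidates are
$$\hat q_\pm=\pm a-h_T .$$
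Conditions 1 and 2 hold with $q_0=0$, $A=a+1$ and $\kappa=\phi(a+2)$.

The order symbols below may depend on $a$, but not on $B$ or $\lambda$. By Hoeffding's inequality, truncation in $h_T$ has exponentially small probability, and $E|h_T|^3=O(n^{-3/2})$. Since $|E\chi(Y)|\le\nu$ and $\mathrm{Var}\,\chi(Y)\le1$, we also have $kEh_T^2\le3/(2\beta^2)\le2$.

*The splits nearly agree.* Consider one split $(T,V)$, and write $h=h_T$. The loss of $\hat q_-$ minus that of $\hat q_+$ at $y$ is $\chi(y+h)$. The weight of $\hat q_+$ is therefore $W=\{1+e^{-\lambda(S+\zeta)}\}^{-1}$, where
$$S=\sum_{i=1}^n\chi(Y_i),\qquad\zeta=\sum_{i\in V}\{\chi(Y_i+h)-\chi(Y_i)\}-\sum_{i\in T}\chi(Y_i).$$

Unless $h$ is truncated, $\zeta=\sum_{i\in V}\{\chi(Y_i+h)-\chi(Y_i)-\beta h\}$. The function $g(t)=\int\chi(y+t)\phi(y)\,dy$ is odd, has $g'(0)=\beta$, and has a bounded third derivative. Given the training data, the mean of $\zeta$ is thus
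$$k\{g(\nu+h)-g(\nu)-\beta h\}=O\{k(\nu+|h|)^3\}.$$
Also, $|\chi(y+h)-\chi(y)-h|\le|h|I_{\{|y|>a-1\}}$, so the conditional variance of $\zeta$ is at most $kh^2p_a$. Since $|\zeta|=O(n)$ always,
$$E|\zeta|\le\sqrt{2p_a}+o(1).$$

Now condition on the split, on the set $V'=\{i\in V:|Y_i|\le a-1\}$, and on all responses outside $V'$. This determines $\zeta$. It leaves $S$ as a constant plus a sum of $|V'|$ independent truncated normal variables, each with variance at least $1/4$.

This sum has a log-concave density, and a log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala (2007)). Except with exponentially small probability, $|V'|\ge n/4$, and the conditional density of $S$ is then at most $4/\sqrt n$. As a function of $S$, the quantity $|W-I_{\{S>0\}}|$ has Lebesgue integral at most $2/\lambda+|\zeta|$. Consequently,
$$\sqrt n\,E|W-I_{\{S>0\}}|\le\frac8\lambda+4\sqrt{2p_a}+o(1).\tag{A.4}$$

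*The common decision is costly.* Let $\epsilon=2I_{\{S>0\}}-1$. For (2.1), let $\bar h$ be the average of $h_T$ over the $B$ splits. For (2.2), let it be $h_T$ computed from all the data. Put $q^*=\epsilon a-\bar h$. The loss is $1/2$-Lipschitz, so the expected risk of the combined estimator differs from $ER(q^*)$ by at most $aE|W-I_{\{S>0\}}|$.

For a constant prediction $t$, we have $R'(t)=\Phi(t-\nu)-1/2$, and $R$ is symmetric about $\nu$. Taylor's formula gives
$$R(\pm a-u)=R(\nu+a)\mp\frac\beta2(\nu+u)+O\{(\nu+u)^2\}.$$
Apart from truncation, both $h_T$ and $\bar h$ have conditional mean $S/(\beta n)$ given the data. Whether $\hat q_+$ is fitted on $n_0$ or on $n$ observations, it follows that
$$ER(q^*)-ER(\hat q_+)=E\Big\{\Big(\beta\nu+\frac Sn\Big)I_{\{S\le0\}}\Big\}+O(1/n).$$

The variable $S/\sqrt n$ has bounded second moment. It converges in distribution to a normal variable $G$ with mean $\beta$ and variance $\int\chi^2\phi$. After multiplication by $\sqrt n$, the last display therefore tends to $\rho(a)=E\{(\beta+G)I_{\{G\le0\}}\}$. By (A.4), $\sqrt n$ times the excess risk of the combined estimator over $\hat q_+$ is at least
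$$\rho(a)-4a\sqrt{2p_a}-\frac{8a}\lambda-o(1).$$

As $a\to\infty$, we have $\rho(a)\to2\Phi(-1)-\phi(1)>0.075$ and $a\sqrt{p_a}\to0$. Choose $a$ so that $\rho(a)-4a\sqrt{2p_a}>0.07$, and take $\lambda_1=800a$. $\square$

### A.3. Proof of Theorem 3

Write $I(\cdot\,;\cdot)$ for mutual information. The following lemma is a standard strong data processing inequality. Our repeated use of it is in the spirit of Abbe and Boix-Adserà (2020).

**Lemma 1.** *Let $\xi$ be a uniform random sign and $O$ a random vector. Let $\Gamma=s\xi+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(\xi,O)$. Then*
$$E\{E(\xi\mid O)^2\}\le2I(\xi;O),\qquad I(\xi;\Gamma)\le s^2/2,\qquad I(O;\Gamma)\le2s^2I(\xi;O).$$

**Proof.** The first bound is Pinsker's inequality. The second holds because the Kullback–Leibler divergence of $N(\pm s,1)$ from $N(0,1)$ is $s^2/2$.

For the third, the conditional density of $\Gamma$ given $O$, divided by its marginal density, is $1+E(\xi\mid O)E(\xi\mid\Gamma)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
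$$I(O;\Gamma)\le E\{E(\xi\mid O)^2\}\,E\{E(\xi\mid\Gamma)^2\}.$$
Now apply the first two bounds. $\square$

By rescaling, take $A=1$. Put
$$\tau_*=\min(\tau,1-\tau),\quad\gamma=2\kappa\le\tau_*,\quad r=\lfloor\log_2M\rfloor,\quad K_1=k+\sqrt{\gamma nr}\le2K,$$
$$d=\Big\lfloor\frac n{4K_1}\Big\rfloor,\qquad h=\frac1{40}\min\Big\{1,\sqrt{\frac r{K_1}}\Big\}.$$
Define $\delta>0$ by $r\delta^2\binom nd(1-\gamma)^d=h^2$. These choices give
$$\frac{dk}n\le\frac14,\qquad\frac{d^2\gamma}n\le\frac1{16},\qquad\frac n{d+1}\le4K_1,\qquad\frac{h^2}r\le\frac1{1600K_1}.\tag{A.5}$$

*Step 1: a random distribution.* Take a population of $D$ units, where $D$ is large. Draw independent uniform signs $\theta_1,\ldots,\theta_r$ and $\xi_1,\ldots,\xi_D$. For each unit $v$, draw a further sign $\omega_v$, using only $\xi_v$ and independent randomness, so that
$$(1-\gamma)E(\omega_v\mid\xi_v)=1-2\tau+\tau_*\xi_v .$$
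This is possible because the right side is at most $1-\tau_*\le1-\gamma$ in absolute value.

For every set $S$ of $d+1$ units and every $l\le r$, put
$$G_{S,l}=\delta\,\theta_l\prod_{v\in S}\xi_v+\varepsilon_{S,l},$$
with independent standard normal errors. For distinct $v,w\in S$, draw independent keys $U_{S,l,v,w}$, uniform on $[0,1)$. Define
$$C_{S,l,v}=\Phi(G_{S,l})+\sum_{w\in S\setminus\{v\}}U_{S,l,v,w}\pmod 1 .$$

The predictor $x_v$ is the finite vector consisting of $v$ and all $C_{S,l,v}$. The response $y_v$ has sign $\omega_v$. Its absolute value lies in $(1,1+1/D)$ and encodes, through a fixed Borel injection, $\xi_v$ and all keys with last index $v$. Thus $G_{S,l}$ can be computed from the predictor of one member of $S$ and the responses of all the others.

These variables define a distribution $P$ as follows. Choose $v$ uniformly and let $X=x_v$. With probability $1-\gamma$, let $Y=y_v$, and call the observation *intact*. Otherwise let $Y$ be uniform on $[-1,1]$, and call it *erased*. The two cases can be told apart from $|Y|$, and Condition 2 holds.

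Let $\mathcal P$ be the family of all such $P$. It suffices to bound the excess risk averaged over the random choice of $P$, and expectations from now on include this average.

*Step 2: reduction to a correlation.* Regard the new observation as number $n+1$. Truncating its response to $[-1,1]$ changes each loss by at most $1/D$. After that, truncating a prediction to $[-1,1]$ cannot increase its loss.

The $n+1$ sampled units are distinct except with probability $O(n^2/D)$. At a total cost of $O(n^2/D)$ in the excess risk, we make both truncations and condition on the units being distinct. We label them $1,\ldots,n+1$ and write $\xi=\xi_{n+1}$.

Let $t\in[-1,1]$ be a prediction based on the sample and $X_{n+1}$. Given $\xi$, it is independent of the truncated response $Y'$. Since $L_\tau(y)=|y|/2+(\tau-1/2)y$,
$$E\{L_\tau(Y')-L_\tau(Y'-t)\}=E\Big\{\frac{1-\gamma}2\omega_{n+1}t-\frac\gamma4t^2+\Big(\tau-\frac12\Big)t\Big\}=\frac{\tau_*}2E\xi t-\frac\kappa2Et^2.\tag{A.6}$$

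*Step 3: counting intact sets.* Let $N$ and $N_0$ be the numbers of intact observations among the first $n$ and the first $n_0$. Put
$$\Pi=\frac{\binom Nd}{\binom nd(1-\gamma)^d},\qquad\Pi_0=\frac{\binom{N_0}d}{\binom{n_0}d(1-\gamma)^d}.$$
If $d=0$, both equal one. If $d\ge1$, then $n_0\ge3n/4\ge d$ by (A.5). In either case both have mean one. We claim that
$$E\Pi^2\le2,\qquad E\Pi^3\le2,\qquad E\Pi_0^2\le2.\tag{A.7}$$

Choose independent uniform $d$-subsets of $\{1,\ldots,n\}$, and let $o_i$ be the size of the overlap of the $i$th with the union of the earlier ones. Then $E\Pi^m=E\prod_{i=2}^m(1-\gamma)^{-o_i}$.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding (1963), Theorem 4). Hence, given the earlier sets,
$$E(1-\gamma)^{-o_i}\le\Big\{1+\frac{(i-1)d}n\cdot\frac\gamma{1-\gamma}\Big\}^d\le e^{(i-1)/8},$$
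where we used (A.5) and $\gamma\le1/2$. This gives $E\Pi^2\le e^{1/8}$ and $E\Pi^3\le e^{3/8}$. With $n_0$ in place of $n$, the same argument gives $E\Pi_0^2\le e^{1/6}$. This proves (A.7).

*Step 4: the candidates.* For $\vartheta\in\{-1,1\}^r$, let
$$H_\vartheta=\sum_{l=1}^r\vartheta_l\sum_{S'}G_{S'\cup\{n+1\},\,l}\prod_{v\in S'}\xi_v ,$$
where $S'$ runs over the $d$-subsets of the intact units among the first $n_0$. This can be computed from the training sample and $X_{n+1}$.

Candidate $\vartheta$ predicts $\alpha\,\mathrm{sign}(H_\vartheta)$, with a constant $\alpha\in[0,1]$ chosen in Step 6. It predicts zero if the units are not distinct or its input is not of the above form. We repeat candidates if $2^r<M$.

Given the signs and the erasures, $H_\theta$ is normal with variance $r\binom{N_0}d$ and mean $\delta\xi r\binom{N_0}d$. A uniform $d$-subset of $\{1,\ldots,n\}$ avoids the last $k$ indices with probability at least $1-dk/n\ge3/4$. Therefore $r\delta^2\binom{N_0}d\ge\frac34h^2\Pi_0$.

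For $z\ge0$, we have $2\Phi(z)-1\ge\frac23\min(z,1)$ and $\min(z,1)\ge z-z^2/4$. Using (A.7),
$$E\{\xi\,\mathrm{sign}(H_\theta)\}\ge\frac23\cdot\frac{\sqrt3}2\,h\,E\min(\Pi_0,1)\ge\frac h4.\tag{A.8}$$

*Step 5: an arbitrary estimator.* We show that every prediction $t$ satisfies
$$E\xi t\le\frac h8\,(Et^2)^{1/2}.\tag{A.9}$$

Condition on the set $\mathcal I\subset\{1,\ldots,n\}$ of intact units. An observed $C_{S,l,v}$ with $S\setminus\{v\}\not\subset\mathcal I$ contains an unobserved key that is used nowhere else. All such entries are therefore independent uniform variables, independent of the signs and of the rest of the data. Up to independent randomization, the estimator sees only $(\xi_v)_{v\in\mathcal I}$ and those $G_{S,l}$ for which $S\subset\{1,\ldots,n+1\}$ has at most one member outside $\mathcal I$.

Multiply each of these $G_{S,l}$ by the known sign $\prod_{v\in S\cap\mathcal I}\xi_v$. By sufficiency of normal sums, the data reduce to
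$$\Gamma_{0,l}=s_0\theta_l+\varepsilon_{0,l},\qquad\Gamma_{i,l}=s\,\theta_l\xi_i+\varepsilon_{i,l}\qquad(l\le r),$$
where $i$ runs over the $n-N$ erased units and $n+1$. The errors are independent standard normal variables, and
$$s^2=\delta^2\binom Nd=\frac{h^2}r\,\Pi,\qquad s_0^2=\delta^2\binom N{d+1}\le4K_1s^2 .$$
An empty sum is represented by pure noise. Write $\Gamma_i=(\Gamma_{i,l})_{l\le r}$, and let the subscript $-l$ denote omission of coordinate $l$. Let $O$ consist of $\Gamma_0$ and the $\Gamma_i$ of the erased units.

For an erased unit $i$, the sign $\theta_l$ is independent of $(\theta_{-l},\Gamma_{i,-l})$. By the chain rule and Lemma 1, applied to the sign $\theta_l\xi_i$,
$$I(\theta_l;\Gamma_i\mid\theta_{-l})\le I(\theta,\Gamma_{i,-l};\Gamma_{i,l})\le2s^2I(\xi_i;\Gamma_{i,-l}\mid\theta)\le rs^4 .$$
The vectors that make up $O$ are independent given $\theta$, so
$$I(\theta_l;O\mid\theta_{-l})\le\frac{s_0^2}2+(n-N)rs^4 .$$

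Next let $O_l=(\xi,\theta_{-l},O,\Gamma_{n+1,1},\ldots,\Gamma_{n+1,l-1})$. The sign $\xi$ is independent of $(\theta,O)$. Given $(\xi,\theta_{-l})$, the last $l-1$ entries of $O_l$ are independent of $(\theta_l,O)$. Hence $I(\theta_l\xi;O_l)=I(\theta_l;O\mid\theta_{-l})$. The chain rule and Lemma 1, now applied to $\theta_l\xi$, give
$$I(\xi;O,\Gamma_{n+1})\le\sum_{l=1}^rI(O_l;\Gamma_{n+1,l})\le rs^2\{s_0^2+2(n-N)rs^4\}.$$

We average this over $\mathcal I$. Since $n-N$ decreases and $\Pi$ increases with $N$, we have $E(n-N)\Pi^3\le\gamma n\,E\Pi^3$. By (A.5), (A.7) and $\gamma nr\le K_1^2$, the average is at most
$$h^2\Big(\frac{4E\Pi^2}{1600}+\frac{2E\Pi^3}{1600^2}\Big)\le\frac{9h^2}{1600}.$$
By the first part of Lemma 1, the posterior mean of $\xi$ has second moment at most $18h^2/1600\le(h/8)^2$. The Cauchy–Schwarz inequality now gives (A.9).

*Step 6: comparison.* Let
$$\Psi(z)=\max_{0\le\alpha\le1}\Big(z\alpha-\frac\kappa2\alpha^2\Big).$$
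This function is convex, $\Psi(0)=0$, and $\Psi(z)\ge\frac12\min(z,z^2/\kappa)$ for $z>0$. Take $z=\tau_*h/8$, and use the maximizing $\alpha$ in Step 4.

By (A.8), the quantity (A.6) is at least $\Psi(z)$ for candidate $\theta$. By (A.9), it is at most $\Psi(z/2)\le\Psi(z)/2$ for every estimator. The averaged excess risk is therefore at least
$$\frac14\min\Big(z,\frac{z^2}\kappa\Big)-O\Big(\frac{n^2}D\Big).$$
Choose $D$ so large that half of the first term remains. Since $r\ge(\log M)/2$, $K_1\le2K$ and $\kappa\le1$, the theorem follows. $\square$

We finally justify the statement on normal errors in Remark 3 of Section 3. When $\kappa=0$, nothing is erased, and the keys of unit $v$ may be stored in $x_v$ instead of $y_v$. The readable variables in Step 5 are still exactly the $G_{S,l}$ with $S\subset\{1,\ldots,n+1\}$, and $y_v$ now takes four fixed values.

Add $N(0,\sigma^2)$ errors to the responses, and let the candidates round each response to the nearest of these values. The errors give the estimator no further information, and they change the expected loss of any prediction by at most $\sigma$. The probability of a rounding mistake tends to zero with $\sigma$. The lower bound thus persists, with a smaller constant, for all sufficiently small $\sigma$.
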